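\documentclass[11pt,notitlepage]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tmin}{\tau^\theta_{\min}}
\newcommand{\tmax}{\tau^\theta_{\max}}
\DeclareMathOperator{\sign}{sign}
\numberwithin{equation}{section}

\title{A Short Proof of the Stochastic Maximum Principle for Optimal Liquidation with Control-dependent Terminal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

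\begin{document}
\maketitle

\noindent\textbf{Abstract}. Cesari and Zheng obtained a necessary stochastic maximum principle (SMP) for a liquidation problem that ends when the inventory is exhausted or a fixed horizon is reached. In their theorem the market process is uncontrolled, the optimal selling rate has a square integrable supremum, and two limits describing the shift of the terminal time are assumed to exist. We give a short, self-contained proof that uses fewer Lipschitz conditions. We write the inventory as a positive part, differentiate along each sample path, and take a conditional expectation only at the end. As in the original proof, the current values of the control and the adjoint process must be known under the conditioning. This is automatic when one conditions on the filtration, and an example shows that it cannot be omitted.

\section{Introduction}

The stochastic maximum principle (SMP) expresses optimality through a Hamiltonian inequality and an adjoint backward stochastic differential equation (BSDE), see Pham~\cite{Pham} and Yong and Zhou~\cite{YZ} for the theory on a fixed horizon. It is usually derived by changing the optimal control on a short interval and computing the first order change of the payoff. In a liquidation problem that stops once the inventory is exhausted, such a change also moves the terminal time, and the usual Hamiltonian inequality can fail.

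Several authors have studied maximum principles with a terminal time that is not fixed. Cordoni and Di Persio~\cite{CD} consider a system with multiple random terminal times, see \cite[Section 1]{CZ} for a discussion of the scope of their result. Yang~\cite{Yang} and Shi and Yang~\cite{SY} stop the system when the expectation of a function of the state reaches a given level, so their terminal time depends on the control but is deterministic. Fu, Hager and Horst~\cite{FHH} study liquidation games in which a player leaves the market when her position vanishes.

Cesari and Zheng~\cite[Theorem 2.2]{CZ} found the correction to the Hamiltonian inequality for a stochastic liquidation problem with an uncontrolled market process, see also Cesari~\cite{Cesari}. They assume that the optimal rate has a square integrable supremum and that two limits, which enter the correction, exist. Their proof, the only one we have seen, adapts the fixed horizon method of Bensoussan~\cite{Bensoussan}. It partitions the sample space according to the order of the optimal and perturbed stopping times and proceeds through eleven lemmas. These show, among other things, that six families of events have vanishing probability, that the stopping times converge in $L^1$, and that several difference quotients converge in $L^p$.

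In this paper we prove their theorem from two short lemmas. The simplification has two sources. First, the inventory absorbed at zero is the positive part of an affine function of the control. This gives a Lipschitz bound and the derivative of the inventory with no reference to the perturbed stopping time. Second, we pass to the limit on a fixed sample path. A time at which the optimal inventory is positive precedes both stopping times once the perturbation is small, so the chain rule applies there. One integrable bound then carries the limit through the conditional expectation. The partition, the probability estimates, the $L^p$ estimates and the auxiliary variational process of \cite{CZ} are not needed, and neither is the Lipschitz continuity of the derivatives of the payoff functions.

The statement, the perturbed control and the idea of separating the two terms caused by the shift of the terminal time are due to Cesari and Zheng. Computing a variation along sample paths and conditioning afterwards is classical on a fixed horizon, see Kushner~\cite{Kushner}, and Lemma~\ref{lem:paste} is the standard pasting argument of stochastic control. No result of \cite{CZ} is used in our proof.

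Section~\ref{sec:model} sets out the model and the theorem. It also makes explicit a measurability condition that is used tacitly in \cite{CZ}, and Section~\ref{sec:example} shows that this condition is needed. The proof is in Section~\ref{sec:proof}, which is independent of Section~\ref{sec:example}. Closing comments are in Section~\ref{sec:concl}.

\section{Model setup}\label{sec:model}

Fix a horizon $T>0$ and an initial inventory $q_0>0$. Let $W$ be an $m$-dimensional Brownian motion on $(\Omega,\F,\Pro)$ with augmented filtration $(\F_r)_{r\in[0,T]}$. The market process $X$ solves
\begin{equation}\label{eq:X}
dX_r=\mu(r,X_r)\,dr+\sigma(r,X_r)\,dW_r,\qquad X_0=x_0\in\R^n .
\end{equation}
The set $\mathcal A$ of admissible selling rates consists of the non-negative, right-continuous, progressively measurable processes $\pi$ with $\E\int_0^T\pi_r^2\,dr<\infty$. Write $y^\pm=\max(\pm y,0)$. The inventory, which stays at zero once it gets there, and the terminal time are
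\begin{equation}\label{eq:Q}
Q^\pi_r=\Big(q_0-\int_0^r\pi_s\,ds\Big)^+,\qquad \tau^\pi=T\wedge\inf\{r: Q^\pi_r=0\}.
\end{equation}
Since $Q^\pi$ is continuous and non-increasing,
\begin{equation}\label{eq:basic}
Q^\pi_{\tau^\pi}=Q^\pi_T,\qquad \{r<\tau^\pi\}=\{Q^\pi_r>0\}\quad\text{for } r<T.
\end{equation}
The agent maximizes $\E[R(\pi)]$ over $\mathcal A$, where
\begin{equation}\label{eq:R}
R(\pi)=g(X_{\tau^\pi},Q^\pi_{\tau^\pi})+\int_0^{\tau^\pi}f(r,\pi_r,X_r,Q^\pi_r)\,dr .
\end{equation}

\begin{assumption}\label{ass}
The coefficients $\mu,\sigma$ are continuous, and are Lipschitz and of linear growth in $x$, uniformly in time. The functions $f,g$ are continuously differentiable, and there is a constant $K$ such that, for all $r\in[0,T]$, $x\in\R^n$ and $\pi,\pi',q,q'\ge0$,
\begin{align*}
|f(r,\pi,x,q)-f(r,\pi',x,q)|&\le K(1+|x|+\pi+\pi')|\pi-\pi'|,\\
|f(r,\pi,x,q)-f(r,\pi,x,q')|&\le K|q-q'|,\\
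|g(x,q)-g(x,q')|&\le K(1+|x|)|q-q'|.
\end{align*}
\end{assumption}

These conditions follow from those of \cite{CZ} after doubling the constant. We have left out the Lipschitz conditions on $\partial_qf$ and $\partial_qg$, and those on $f$ in $r$ and $x$. About $X$ we use only the standard facts that it is adapted and continuous and that $\E[\sup_{r\le T}|X_r|^2]<\infty$, see \cite[Section 1.3]{Pham}.

Let $c\in\mathcal A$ be optimal, in the sense that $R(c)$ is integrable and $\E[R(\pi)]\le\E[R(c)]$ for every $\pi\in\mathcal A$ with integrable payoff. Put $Q=Q^c$ and $\tau=\tau^c$. We set $c=0$ on $[\tau,T]$, which does not change the payoff, so that $Q_r=q_0-\int_0^rc_s\,ds$ for all $r$. Let $(Y,Z)$ be the square integrable solution on $[0,\tau]$ of the adjoint BSDE
\begin{equation}\label{eq:BSDE}
-dY_r=\partial_qf(r,c_r,X_r,Q_r)\,dr-Z_r\,dW_r,\qquad Y_\tau=\partial_qg(X_\tau,Q_\tau),
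\end{equation}
and let $\Ham(r,\pi,x,q,y)=-\pi y+f(r,\pi,x,q)$ be the Hamiltonian.

Fix $t\in[0,T)$ and $\bar c\ge0$, which we suppress in the notation. For $0<\theta<T-t$ the variation of Cesari and Zheng is given by
\begin{equation}\label{eq:var}
\gamma^\theta=\int_t^{t+\theta}(\bar c-c_s)\ind_{s<\tau}\,ds,\qquad
c^\theta_r=\begin{cases}
\bar c & \text{if } t\le r<(t+\theta)\wedge\tau,\\
(\gamma^\theta)^-/\theta & \text{if } \tau\le r<\tau+\theta,\\
c_r & \text{otherwise.}
\end{cases}
\end{equation}
Thus the agent sells at rate $\bar c$ for a short time and makes up any shortfall just after $\tau$, as far as the horizon allows. Let $Q^\theta$ and $\tau^\theta$ be the inventory and terminal time of $c^\theta$, and put
\[
\tmin=\tau\wedge\tau^\theta,\qquad \tmax=\tau\vee\tau^\theta,\qquad
\hat Q^\theta_r=Q_r\vee Q^\theta_r,\qquad \hat c^\theta_r=c_r\vee(c^\theta_r\ind_{r<\tau^\theta}).
\]
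The effect of moving the terminal time is measured by
\begin{align}
G^\theta&=g(X_\tau,Q^\theta_{\tau^\theta})-g(X_{\tau^\theta},Q^\theta_{\tau^\theta}),\label{eq:G}\\
F^\theta&=\sign(\tau-\tau^\theta)\int_{\tmin}^{\tmax}f(r,\hat c^\theta_r,X_r,\hat Q^\theta_r)\,dr\notag\\
&=\int_{\tmin}^{\tau}f(r,c_r,X_r,Q_r)\,dr-\int_{\tmin}^{\tau^\theta}f(r,c^\theta_r,X_r,Q^\theta_r)\,dr.\label{eq:F}
\end{align}
The last equality holds because on $(\tmin,\tmax)$ the maxima select the strategy that is still running.

Finally, let $\I_t$ be any $\sigma$-field with $\sigma(X_t,Q_t)\subset\I_t\subset\F_t$ and write $\E^t=\E[\,\cdot\mid\I_t]$. Note that $\{t<\tau\}\in\I_t$ by \eqref{eq:basic}. As usual, $\E^t[V]$ is defined and finite on the event $\{\E^t|V|<\infty\}$. Limits in $\theta$ are needed only along one sequence decreasing to $0$. We fix such a sequence, so the choice of versions plays no role.

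\begin{theorem}[Cesari and Zheng]\label{thm}
Suppose that Assumption~\ref{ass} holds and that the optimal control satisfies $\E[\sup_{r\le T}c_r^2]<\infty$. Let $t\in[0,T)$ and $\bar c\ge0$, and suppose that the limits
\begin{equation}\label{eq:limits}
\bar g=\lim_{\theta\to0}\frac{\E^t[G^\theta]}{\theta},\qquad
\bar f=\lim_{\theta\to0}\frac{\E^t[F^\theta]}{\theta}
\end{equation}
exist and are finite a.s.\ on $\{t<\tau\}$. Put
\[
\Lambda=\big(\{Q_T=0\}\cap\{\bar c\ge c_t\}\big)\cup\big(\{\tau<T\}\cap\{\bar c<c_t\}\big).
\]
Then, a.s.\ on $\{t<\tau\}$,
\begin{equation}\label{eq:avg}
\E^t\big[\Ham(t,\bar c,X_t,Q_t,Y_t)-\Ham(t,c_t,X_t,Q_t,Y_t)+(\bar c-c_t)\partial_qg(X_\tau,Q_\tau)\ind_\Lambda\big]\le\bar g+\bar f .
\end{equation}
In particular, if $c_t$ and $Y_t$ are $\I_t$-measurable on $\{t<\tau\}$, as they always are for $\I_t=\F_t$, then
\begin{equation}\label{eq:SMP}
\Ham(t,\bar c,X_t,Q_t,Y_t)-\Ham(t,c_t,X_t,Q_t,Y_t)+\mathcal G\le0\quad\text{a.s.\ on }\{t<\tau\},
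\end{equation}
where $\mathcal G=(\bar c-c_t)\,\E^t[\partial_qg(X_\tau,Q_\tau)\ind_\Lambda]-\bar g-\bar f$.
\end{theorem}

\begin{remark}\label{rem:cond}
Inequality \eqref{eq:SMP} is the conclusion of \cite[Theorem 2.2]{CZ}. There $\E^t$ is written as conditioning on $X_t=x$, $Q_t=q$, and $\bar g,\bar f,\mathcal G$ are written as functions of $(t,\bar c,x,q)$. The proof in \cite{CZ} takes $c_t$ out of $\E^t$ throughout, and $Y_t$ in its last step. So either $\E^t$ is read as conditioning on $\F_t$, or $c_t$ and $Y_t$ are understood to be functions of $(X_t,Q_t)$. Theorem~\ref{thm} covers both readings, with $\I_t=\F_t$ and $\I_t=\sigma(X_t,Q_t)$ respectively. If neither is adopted, \eqref{eq:avg} still holds but \eqref{eq:SMP} can be false, see Section~\ref{sec:example}.
\end{remark}

\begin{remark}
In \cite{CZ} the perturbed rate after $\tau$ is written as $-\gamma^\theta/\theta$ and is switched off at $\tau^\theta$. This agrees with \eqref{eq:var} before $\tau^\theta$, and so gives the same $F^\theta$ and $G^\theta$. Indeed, if $\tau<T$ then $Q^\theta_\tau=(\gamma^\theta)^-$. Either $\gamma^\theta\ge0$ and trading has ended by time $\tau$, or $\gamma^\theta<0$ and both versions sell at rate $-\gamma^\theta/\theta$ until $(\tau+\theta)\wedge T$. The restriction $\bar c\theta<Q_t$ imposed in \cite{CZ} does not affect \eqref{eq:limits}, since the events $\{\bar c\theta<Q_t\}\in\I_t$ increase to $\{t<\tau\}$.
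\end{remark}

\begin{remark}
As in \cite[Remark 2.5]{CZ}, the controls and $\bar c$ may be restricted to an interval $[0,b]$. Then $(\gamma^\theta)^-\le b\theta$, so $c^\theta$ takes values in $[0,b]$ and the proof below applies unchanged.
\end{remark}

\section{Example}\label{sec:example}

The following example shows the role of the measurability condition in Theorem~\ref{thm}. Take $m=1$, $T=3$, $q_0=2$, $X$ constant, $g=0$ and $f(r,\pi,x,q)=\pi$. The payoff is the amount sold, so every control that sells the whole inventory is optimal. One such control is
\[
c_r=\begin{cases}1&\text{if } 0\le r<1,\\ 1+\ind_{W_1>0}&\text{if } 1\le r<\tau,\end{cases}
\]
for which $\tau\in\{3/2,2\}$. Assumption~\ref{ass} holds, $c$ is bounded and $Y=0$.

\begin{proposition}
For all $t$, $\bar c$ and $\I_t$, the limits \eqref{eq:limits} exist on $\{t<\tau\}$ and equal $\bar g=0$ and $\bar f=\bar c-\E^t[c_t]$.
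\end{proposition}

\begin{proof}
Clearly $G^\theta=0$. For $\theta<1$ we have $\int_0^Tc^\theta_r\,dr=q_0+\gamma^\theta+(\gamma^\theta)^-\ge q_0$, so $c$ and $c^\theta$ both sell exactly $q_0$ before they stop. Hence \eqref{eq:F} gives $F^\theta=\int_0^{\tmin}(c^\theta_r-c_r)\,dr$. On $\{\bar c\theta<Q_t\}\in\I_t$ we have $\tau^\theta\ge(t+\theta)\wedge\tau$, and so $F^\theta=\gamma^\theta$. These events increase to $\{t<\tau\}$, where $\gamma^\theta/\theta\to\bar c-c_t$ boundedly.
\end{proof}

The left side of \eqref{eq:SMP} is therefore $\E^t[c_t]-c_t$. For $\I_t=\F_t$ it vanishes, so the SMP holds with equality. Now take $t=1$ and $\I_1=\sigma(X_1,Q_1)$, which is trivial. The left side becomes $3/2-c_1$, which equals $1/2$ on $\{W_1\le0\}$. Thus \eqref{eq:SMP} can fail when $c_t$ is not $\I_t$-measurable.

\section{Proof of Theorem \ref{thm}}\label{sec:proof}

We work under the hypotheses of the theorem and write
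\[
\delta=\bar c-c_t,\qquad M=1+\bar c+\sup_{r\le T}c_r+\sup_{r\le T}|X_r| ,
\]
so that $\E[M^2]<\infty$. The first lemma differentiates the inventory.

\begin{lemma}\label{lem:Q}
The control $c^\theta$ is admissible, coincides with $c$ on $[0,t)$, and satisfies
\begin{equation}\label{eq:lip}
|Q^\theta_r-Q_r|\le2M\theta\qquad\text{for all } r\in[0,T].
\end{equation}
On each path with $t<\tau$,
\begin{equation}\label{eq:der}
\lim_{\theta\to0}\frac{Q^\theta_r-Q_r}{\theta}=-\delta\quad\text{for } t<r<\tau,\qquad
\lim_{\theta\to0}\frac{Q^\theta_T-Q_T}{\theta}=-\delta\,(1-\ind_\Lambda).
\end{equation}
\end{lemma}

\begin{proof}
The variable $\gamma^\theta$ is $\F_\tau$-measurable, vanishes on $\{\tau\le t\}$ and satisfies $|\gamma^\theta|\le M\theta$. Hence $c^\theta$ is adapted, equals $c$ on $[0,t)$ and takes values in $[0,M]$. Being right-continuous, it is admissible. It differs from $c$ by at most $M$, on a set of times of measure at most $2\theta$. Since $y\mapsto y^+$ is $1$-Lipschitz, \eqref{eq:lip} follows from \eqref{eq:Q}.

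Fix a path with $t<\tau$. Right-continuity of $c$ gives $\gamma^\theta/\theta\to\delta$, and \eqref{eq:Q} gives
\[
Q^\theta_r=(Q_r-\gamma^\theta)^+\qquad\text{for } t+\theta\le r\le\tau .
\]
If $Q_r>0$, the positive part can be dropped for small $\theta$. This proves the first limit. It also proves the second when $Q_T>0$, because then $\tau=T$ and $\ind_\Lambda=0$. If $Q_T=0$ and $\tau=T$, the same formula gives $Q^\theta_T/\theta\to(-\delta)^+=-\delta\ind_{\delta<0}$, and here $\ind_\Lambda=\ind_{\delta\ge0}$. If $\tau<T$, then $\ind_\Lambda=1$ and $Q^\theta_T=\big(-\gamma^\theta-(\gamma^\theta)^-\big)^+=0=Q_T$ for $\theta<T-\tau$.
\end{proof}

The second lemma passes from optimality at time $0$ to optimality at time $t$.

\begin{lemma}\label{lem:paste}
Let $\pi\in\mathcal A$ coincide with $c$ on $[0,t)$ and let $D=R(\pi)-R(c)$. Then $\E^t[D]\le0$ a.s.\ on $\{\E^t|D|<\infty\}$.
\end{lemma}

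\begin{proof}
For $k\in\mathbb N$ let $B=\{\E^t|D|\le k,\ \E^t[D]>0\}\in\I_t\subset\F_t$. The control $\pi\ind_B+c\ind_{\Omega\setminus B}$ is admissible and has the integrable payoff $R(c)+D\ind_B$. Optimality gives $\E[\ind_B\E^t[D]]=\E[D\ind_B]\le0$, so $\Pro(B)=0$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{thm}}]
Everything below takes place on $\{t<\tau\}$. By \eqref{eq:basic}, \eqref{eq:R}, \eqref{eq:G} and \eqref{eq:F},
\begin{equation}\label{eq:split}
R(c^\theta)-R(c)=A^\theta-G^\theta-F^\theta,
\end{equation}
where $A^\theta=A^\theta_1+A^\theta_2+A^\theta_3$ and
\begin{align*}
A^\theta_1&=\int_t^{t+\theta}\ind_{r<\tmin}\big[f(r,\bar c,X_r,Q^\theta_r)-f(r,c_r,X_r,Q^\theta_r)\big]\,dr,\\
A^\theta_2&=\int_t^{\tau}\ind_{r<\tmin}\big[f(r,c_r,X_r,Q^\theta_r)-f(r,c_r,X_r,Q_r)\big]\,dr,\\
A^\theta_3&=g(X_\tau,Q^\theta_T)-g(X_\tau,Q_T).
\end{align*}
The three inequalities of Assumption~\ref{ass}, together with \eqref{eq:lip}, give
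\begin{equation}\label{eq:dom}
|A^\theta_1|\le KM^2\theta,\qquad |A^\theta_2|\le2KTM\theta,\qquad |A^\theta_3|\le2KM^2\theta .
\end{equation}

Now fix a path. For each $r\in(t,\tau)$ we have $Q^\theta_r\to Q_r>0$, so $r<\tmin$ for all small $\theta$ by \eqref{eq:basic}. Thus the indicator in $A^\theta_2$ tends to $1$ on $(t,\tau)$, and the indicator in $A^\theta_1$ equals $1$ on all of $[t,t+\theta]$ for small $\theta$. It follows that
\begin{align*}
A^\theta_1/\theta&\to f(t,\bar c,X_t,Q_t)-f(t,c_t,X_t,Q_t),\\
A^\theta_2/\theta&\to-\delta\int_t^\tau\partial_qf(r,c_r,X_r,Q_r)\,dr,\\
A^\theta_3/\theta&\to-\delta\,(1-\ind_\Lambda)\,\partial_qg(X_\tau,Q_\tau).
\end{align*}
The first limit holds because $f$ is continuous and, by right-continuity and \eqref{eq:lip}, $(r,c_r,X_r,Q^\theta_r)$ tends to $(t,c_t,X_t,Q_t)$ uniformly over $r\in[t,t+\theta]$. The other two follow from \eqref{eq:der} and the chain rule. In the second, the limit passes under the integral because the difference quotient is bounded by $2KM$.

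By \eqref{eq:BSDE}, $\partial_qg(X_\tau,Q_\tau)+\int_t^\tau\partial_qf(r,c_r,X_r,Q_r)\,dr=Y_t+\int_t^\tau Z_r\,dW_r$. Adding the three limits therefore gives
\begin{equation}\label{eq:sum}
\begin{split}
\lim_{\theta\to0}\frac{A^\theta}{\theta}={}&\Ham(t,\bar c,X_t,Q_t,Y_t)-\Ham(t,c_t,X_t,Q_t,Y_t)\\
&+\delta\,\partial_qg(X_\tau,Q_\tau)\ind_\Lambda-\delta\int_t^\tau Z_r\,dW_r .
\end{split}
\end{equation}
In the last term both factors are square integrable and $\delta$ is $\F_t$-measurable. This term therefore has conditional mean zero given $\F_t$, and hence given $\I_t$. By \eqref{eq:dom}, \eqref{eq:sum} and conditional dominated convergence, $\E^t[A^\theta]/\theta$ converges a.s.\ to the left side of \eqref{eq:avg}.

On the other hand, Lemma~\ref{lem:paste} with $\pi=c^\theta$ and \eqref{eq:split} give
\[
\E^t[A^\theta]\le\E^t[G^\theta]+\E^t[F^\theta]
\]
wherever the two terms on the right are finite. By \eqref{eq:limits}, this is a.s.\ the case for all small $\theta$. Dividing by $\theta$ and letting $\theta\to0$ proves \eqref{eq:avg}. If $c_t$ and $Y_t$ are $\I_t$-measurable, then the two Hamiltonians and the factor $\bar c-c_t$ come out of $\E^t$, and \eqref{eq:avg} becomes \eqref{eq:SMP}.
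\end{proof}

\section{Conclusions}\label{sec:concl}

The SMP of Cesari and Zheng follows from the pathwise derivative \eqref{eq:der} of the inventory, the chain rule and dominated convergence. The proof also explains the event $\Lambda$ in their correction term: for $\bar c\ne c_t$, it consists of the paths on which the perturbation leaves the final inventory unchanged to first order. The existence of the limits \eqref{eq:limits} remains a hypothesis, as in \cite{CZ}, and it enters only in the last paragraph of the proof. The pathwise computation relies on $X$ being unaffected by the control, and we make no claim for controlled market dynamics.

\begin{thebibliography}{10}

\bibitem{Bensoussan}
A.~Bensoussan.
Lectures on stochastic control.
In \emph{Nonlinear Filtering and Stochastic Control}, Lecture Notes in Mathematics 972, pages 1--62. Springer, 1982.

\bibitem{Cesari}
R.~Cesari.
\emph{Stochastic Maximum Principle with Control-dependent Terminal Time and Applications}.
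PhD thesis, Imperial College London.

\bibitem{CZ}
R.~Cesari and H.~Zheng.
Stochastic maximum principle for optimal liquidation with control-dependent terminal time.
\emph{Applied Mathematics and Optimization}, 85, article 43, 2022. Numbering refers to arXiv:2107.08489.

\bibitem{CD}
F.~Cordoni and L.~Di Persio.
A maximum principle for a stochastic control problem with multiple random terminal times.
\emph{Mathematics in Engineering}, 2(3):557--583, 2020.

\bibitem{FHH}
G.~Fu, P.~P. Hager, and U.~Horst.
Mean-field liquidation games with market drop-out.
arXiv:2303.05783, 2023.

\bibitem{Kushner}
H.~J. Kushner.
On the stochastic maximum principle: fixed time of control.
\emph{Journal of Mathematical Analysis and Applications}, 11:78--92, 1965.

\bibitem{Pham}
H.~Pham.
\emph{Continuous-time Stochastic Control and Optimization with Financial Applications}.
Springer, 2009.

\bibitem{SY}
J.~Shi and S.~Yang.
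Stochastic maximum principle for optimal control problem with varying terminal time and non-convex control domain.
arXiv:2409.02491, 2024.

\bibitem{Yang}
S.~Yang.
A varying terminal time structure for stochastic optimal control under constrained condition.
arXiv:1905.03526, 2019.

\bibitem{YZ}
J.~Yong and X.~Y. Zhou.
\emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}.
Springer, 1999.

\end{thebibliography}

\end{document}
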